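# A Logarithmic Threshold for Exponential Separations in Symmetric Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zweig and Bruna showed that DeepSets with analytic activations need exponential width to approximate certain Relational Networks in mean square. In this work we determine exactly which losses allow such a separation. We construct a small Relational Network, acting on sets of $N$ elements in dimension $D$, on which analytic DeepSets have constant risk up to width $D^{\Omega(\min(N,D^{1/10}))}$. This holds for every loss $\ell$ with $\liminf_{t\to\infty}\ell(t)/\log t>0$, including the Cauchy loss and the $L_p$ losses for all $p>0$. For every other loss no separation is possible: width one achieves arbitrarily small risk, for every continuous symmetric target and every distribution on the torus.

## 1 Introduction

Networks that act on sets differ in how they let set elements interact. DeepSets [19] embeds each element separately before pooling, while a Relational Network [15] embeds pairs. Zweig and Bruna [20] proved that this difference can be exponential. They gave a Relational Network with one pooled feature that DeepSets with complex analytic activations cannot approximate using fewer than $N^{-2}\exp(\Omega(\min(D,\sqrt N)))$ pooled features, at any depth.

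A lower bound is more informative when its notion of error is weaker, which is why theirs is stated in $L_2$ rather than in the uniform norm. But a large $L_2$ error has two possible causes. The network may be wrong on typical inputs, or it may be accurate on nearly all inputs and very large on the rest. The second possibility matters here, because entire functions are unbounded and the theorem places no limit on the weights.

We therefore ask how far the error measure can be weakened. The proof in [20] rests on orthogonal projection, so it is specific to squared error. We find that the separation survives down to losses of logarithmic growth, and no further.

**Summary of Contributions.** In this work:

- We prove a depth-independent width separation for every loss that grows at least logarithmically.
- We show that for all other losses DeepSets of width one is universal. For bounded losses, even the hard function of [20] is approximated by analytic DeepSets of polynomial size.
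- We prove an inequality that controls a high-degree linear functional of a holomorphic function $F$ by $\mathbb E\log(1+|F|)$, with constants independent of degree and dimension.

## 2 Setup and Main Result

### 2.1 Symmetric Architectures and Losses

We use the model of [20]. A set is a matrix $X\in\mathbb C^{D\times N}$ with columns $x_n$. The classes $\mathrm{Sym}_L$ (DeepSets) and $\mathrm{Sym}^2_L$ (Relational Networks) of *symmetric width* $L$ consist of the functions $\rho(\phi_1(X),\dots,\phi_L(X))$ with, respectively,
$$\phi_l(X)=\sum_{n}\psi_l(x_n)\qquad\text{and}\qquad\phi_l(X)=\sum_{n,n'}\psi_l(x_n,x_{n'}).$$
Here $\rho$ and $\psi_l$ are networks with entire activations. Our lower bounds allow them to be arbitrary entire functions. Our upper bounds use *square networks*, whose activation is $\xi\mapsto\xi^2$. These compute any polynomial exactly, since $4ab=(a+b)^2-(a-b)^2$.

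As in [20], data distributions live on the torus $\mathbb T^{D\times N}$, where $\mathbb T$ is the unit circle. Uniform norms of functions are taken over the torus.

**Definition 2.1.** A *loss* is a nondecreasing function $\ell:[0,\infty)\to[0,\infty)$ with $\lim_{t\to0}\ell(t)=0$ and $\ell(t)>0$ for $t>0$. Given a target $g$ and a distribution $\mu$, the *risk* of $f$ is $\mathcal R_\ell(f)=\mathbb E_\mu\,\ell(|f-g|)$.

### 2.2 Main Result

**Theorem 2.2 (Logarithmic threshold).** *Suppose $s=\lfloor\min(N/2,\,D^{1/10}/100)\rfloor\ge1$. There are a distribution $\mu$ and a function $g\in\mathrm{Sym}_1^2$ with $\|g\|_{L_2(\mu)}=1$ and $\|g\|_\infty\le4\sqrt D$, given by a square network of width $\mathrm{poly}(D)$, depth $O(\log D)$ and weights $O(1)$, such that the following holds for every loss $\ell$.*

1. *If $\liminf_{t\to\infty}\ell(t)/\log t>0$, there is $c_\ell>0$, depending only on $\ell$, such that*
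$$\inf_{f\in\mathrm{Sym}_L}\mathcal R_\ell(f)\ge c_\ell\qquad\text{for all }L\le D^{s/3}.$$
2. *If $\liminf_{t\to\infty}\ell(t)/\log t=0$, then*
$$\inf_{f\in\mathrm{Sym}_1}\mathcal R_\ell(f)=0.$$

*Moreover, part 2 holds for all $N$ and $D$, every distribution on $\mathbb T^{D\times N}$, and every continuous symmetric target.*

**Remark 1.** Part 1 covers $t^p$ for all $p>0$, the Huber loss, and the Cauchy loss $\log(1+t^2)$. Part 2 covers $\log^{1-\epsilon}(1+t)$ for $0<\epsilon<1$ and all bounded losses. In Barron's one-parameter family of robust losses [4], the transition occurs exactly at the Cauchy loss.

**Remark 2.** Width $\binom{N+D}{N}-1\le(D+1)^N$ suffices for all analytic symmetric targets [20]. When $D\ge(50N)^{10}$, the bound in part 1 is therefore optimal up to a constant factor in the exponent.

Part 2 does not bound the size of $\psi_1$ and $\rho$. For bounded losses, the whole network can be made small.

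**Theorem 2.3 (Polynomial size in probability).** *Let $g(X)=\sum_{n,n'}\chi(x_n,x_{n'})$, where $\chi$ is computed by $S$ additions and multiplications from its inputs and from constants of modulus at most $2^S$. Let $\epsilon,\sigma\in(0,1/2]$. Suppose that with $\mu$-probability at least $1-\epsilon$ the first coordinates of the $x_n$ are pairwise at distance at least $\sigma$. Then some $f\in\mathrm{Sym}_{(D+1)N^2}$, built from square networks with $\mathrm{poly}(N,D,S,1/\epsilon,\log(1/\sigma))$ neurons, satisfies*
$$\mu(|f-g|>\epsilon)\le2\epsilon.$$

**Remark 3.** Theorem 2.3 applies to our example and to that of [20]. In both, two first coordinates come within $\sigma$ with probability $O(N^2\sigma)$, and $\|g\|_\infty$ is polynomially bounded. Clipping the output to the disc of radius $\|g\|_\infty$ gives mean squared error at most $\epsilon^2+8\epsilon\|g\|_\infty^2$. So a single non-analytic unit at the output removes the separation of [20].

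## 3 Related Work

### 3.1 Symmetric Network Expressivity

The closest work is [20]. From it we take the idea of reducing to a rank bound, the use of kernels of the form $h(x\circ x')$, and input distributions built from multiples of two random vectors.

Without analyticity, polynomial symmetric width is sufficient [3, 7, 18]. For uniform approximation by continuous maps on a real cube, the optimal width lies between $D(N-1)$ [16] and $2ND+1$ [7]. On Boolean inputs, stacked DeepSets simulate arbitrary networks for symmetric functions with nearly linear overhead [5]. Those results change the model. We keep the model of [20] and vary only the loss.

### 3.2 Low-Rank Approximation in Weak Norms

Rank bounds can deteriorate when a small fraction of errors is forgiven. This is the subject of matrix rigidity, and the Walsh–Hadamard matrix is a well-known example [2]. Our lower bound is a statement of this kind for holomorphic approximants, with errors charged logarithmically. It does not give rigid matrices in the usual sense.

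### 3.3 Function Theory

In one variable, the special role of $\int\log(1+|F|)$ is classical [9], and approximation under general losses was studied by Ul'yanov [17]. The difficulty here is to obtain bounds that do not degrade with the number of variables.

Our factorization is the outer factorization for an ordered group of Helson and Lowdenslager [11], written as a Hardy martingale [8]. The polynomial $h$ below is a construction of Bohnenblust and Hille [6], and also appears as iterated Forrelation [1]. Theorem 2.3 uses the matrix pencil form of Prony's method [12].

## 4 Warmup: Absolute Error

We first construct the example and treat the loss $\ell(t)=t$. Sections 4.1–4.3 are reused unchanged for the main result.

### 4.1 The Hard Function

Fix positive integers $s,K$ with $2s\le N$ and $sK\le D$. Split the first $sK$ coordinates of $z\in\mathbb C^D$ into blocks $z^{(1)},\dots,z^{(s)}\in\mathbb C^K$. For $a\in[K]^s$ put $z_a=z^{(1)}_{a_1}\cdots z^{(s)}_{a_s}$. For an entire function $F$, let $\widehat F\in\mathbb C^{[K]^s}$ list its Taylor coefficients at the monomials $z_a$.

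Let $\mathcal F_{ab}=K^{-1/2}e^{2\pi iab/K}$ be the unitary Fourier matrix, let $Z_j=\mathrm{diag}(z^{(j)})$, and define
$$h(z)=K^{-1/2}\,\mathbf 1^TZ_1\mathcal FZ_2\mathcal F\cdots\mathcal FZ_s\mathbf 1=\sum_a\widehat h_az_a .$$
Every coefficient has modulus $K^{-s/2}$. On the torus the matrix product is unitary, so $\|h\|_\infty\le\sqrt K$.

Let $M=s\lfloor N/(2s)\rfloor\in[N/4,N/2]$. Let $y_1,\dots,y_M$ enumerate the numbers $\zeta e^{\pi ij/(3sN)}$ with $\zeta^s=1$ and $1\le j\le M/s$. For $n>M$ let $y_n=e^{\pi in/(3sN)}$. The distribution $\mu$ is the law of
$$X(q,r)=(y_1q,\dots,y_Mq,\;y_{M+1}r,\dots,y_Nr),$$
where $q,r$ are independent and uniform on $\mathbb T^D$.

Put $\alpha=\sum_{n\le M}y_n^s$ and $\beta=\sum_{n>M}y_n^s$. With $\circ$ denoting the entrywise product, define
$$g(X)=\frac1Z\sum_{n,n'}h(x_n\circ x_{n'}),\qquad Z^2=|\alpha|^4+4|\alpha\beta|^2+|\beta|^4 .$$
By homogeneity,
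$$g(X(q,r))=\frac{\alpha^2h(q\circ q)+2\alpha\beta\,h(q\circ r)+\beta^2h(r\circ r)}{Z}.\tag{1}$$
The functions $h(q\circ q)$, $h(q\circ r)$, $h(r\circ r)$ are orthonormal, so $\|g\|_{L_2(\mu)}=1$.

Each $y_n^s$ has argument in $[0,\pi/3]$. Hence $2|\alpha\beta|\ge2\cos^2(\pi/6)M(N-M)\ge N^2/4$. Also $2|\alpha\beta|\le Z\le N^2$. It follows that $\|g\|_\infty\le4\sqrt K$, and that $\gamma=2\alpha\beta/Z$ satisfies $1/4\le|\gamma|\le1$.

Multiplying the matrices in $h$ along a binary tree realizes $g\in\mathrm{Sym}^2_1$ with the width, depth and weights stated in Theorem 2.2.

### 4.2 Projection Lemma

**Lemma 4.1.** *For $f\in\mathrm{Sym}_L$, write $f_r(q)=f(X(q,r))$. There is a subspace $\mathcal V$ of dimension at most $L$ that contains $\widehat f_r$ for every $r$.*

*Proof.* We have $\sum_{n\le M}y_n^j=0$ for $0<j<s$. Writing $\psi_l^{[s]}$ for the homogeneous part of degree $s$, this gives
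$$\phi_l(X(q,r))=c_l(r)+\alpha\psi_l^{[s]}(q)+O(\|q\|^{s+1}).$$
So the degree-$s$ part of $f_r$ is $\alpha\sum_l\partial_l\rho(c(r))\,\psi_l^{[s]}$. Take $\mathcal V=\mathrm{span}(\widehat\psi_1,\dots,\widehat\psi_L)$. ∎

### 4.3 Rank Lemma

From now on, an expectation with no stated measure is over the uniform measure on the relevant torus.

**Lemma 4.2.** *Let $\ell(t)$ be $t$ or $\log(1+t)$, and let $f\in\mathrm{Sym}_L$. There is an entire function $F$ on $(\mathbb C^K)^s$ with $\mathbb E\,\ell(|F|)\le3\mathcal R_\ell(f)$ and*
$$\frac14\le|\langle\widehat F,\widehat h\rangle|+(1+\|\widehat F\|_2)\sqrt{3L/K^s}.\tag{2}$$

*Proof.* Put $h_r(q)=h(q\circ r)$ and $\Delta_r(q)=(f-g)(X(q,r))$. Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Since $\mathbb E_r\,\widehat h_r\widehat h_r^{\,*}=K^{-s}I$, we have $\mathbb E_r\|\Pi\widehat h_r\|_2^2\le L/K^s$. By Markov's inequality, some $r$ satisfies both
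$$\|\Pi\widehat h_r\|_2^2\le3L/K^s\qquad\text{and}\qquad\mathbb E_q\,\ell(|\Delta_r|)\le3\mathcal R_\ell(f).$$
By (1), $\widehat\Delta_r+\gamma\widehat h_r=\widehat f_r\in\mathcal V$. Pairing with the unit vector $\widehat h_r$ gives
$$|\langle\widehat\Delta_r,\widehat h_r\rangle+\gamma|=|\langle\widehat f_r,\Pi\widehat h_r\rangle|\le(1+\|\widehat\Delta_r\|_2)\sqrt{3L/K^s}.$$
Let $F(z)=\Delta_r(z\circ\bar r)$, with the last $D-sK$ coordinates of $z$ set to zero. Then $\langle\widehat F,\widehat h\rangle=\langle\widehat\Delta_r,\widehat h_r\rangle$ and $\|\widehat F\|_2=\|\widehat\Delta_r\|_2$, which proves (2). The function $\ell(|\Delta_r|)$ is subharmonic in each variable, so setting coordinates to zero does not increase its mean. ∎

### 4.4 Separation in $L_1$

**Theorem 4.3.** *Take $K=4$ and $s=\lfloor\min(N/2,D/4)\rfloor$. If $1\le L\le2^s/300$, every $f\in\mathrm{Sym}_L$ has $\|f-g\|_{L_1(\mu)}\ge1/50$.*

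*Proof.* Let $\epsilon=\|f-g\|_{L_1(\mu)}$ and take $F$ from Lemma 4.2. Then $|\langle\widehat F,\widehat h\rangle|=|\mathbb EF\bar h|\le6\epsilon$.

Helson's inequality [10] states that $\sum_\nu|c_\nu|^2/\prod_j(\nu_j+1)\le(\mathbb E|F|)^2$ for $F=\sum_\nu c_\nu z^\nu$. It gives $\|\widehat F\|_2\le3\epsilon\,2^{s/2}$. Since $\sqrt{3L/K^s}\le2^{-s/2}/10$, inequality (2) yields $1/4\le6.3\epsilon+0.1$. ∎

## 5 Proof Sketch of Main Result

### 5.1 Challenges for Non-convex Losses

The warmup bounded $\langle\widehat F,\widehat h\rangle$ by duality, which is unavailable below $L_1$. For $p<1$, even the functional $F\mapsto F'(0)$ has norm greater than one on $H^p$ (see [13]). For example, $(1+z/\sqrt3)^4$ has derivative $4/\sqrt3$ at zero, but its $L_{1/2}$ norm is only $16/9$.

By taking products, a single entry of $\widehat F$ can exceed $\|F\|_p$ by a factor exponential in $s$. Bounding the coefficients separately would therefore only rule out exponentially small errors.

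### 5.2 Sketch of Main Result (lower bound)

The particular combination $\langle\widehat F,\widehat h\rangle$ does not suffer this loss.

**Theorem 5.1.** *Let $F$ be entire on $(\mathbb C^K)^s$, with $m=\mathbb E\log(1+|F|)\le1$. Then*
$$1+\log\big(1+|\langle\widehat F,\widehat h\rangle|\big)\le e^{7sK^{-1/9}}\,(1+15\sqrt m),\tag{3}$$
$$1+\|\widehat F\|_2\le e\,(10s)^{2s}.\tag{4}$$

For $K\gg s^9$, inequality (3) makes the first term of (2) small. The crude bound (4) suffices for the second term.

To prove (3), we compute $\langle\widehat F,\widehat h\rangle$ one block at a time, carrying a vector in $\mathbb C^K$. At each step we factor this vector-valued function into a bounded part and a scalar part that carries its size. Duality handles the bounded part. The scalar part can amplify the result, but only appreciably when a vector is concentrated on few coordinates. We use a norm that discounts such vectors. Because the Fourier matrix spreads them out, each step then costs only a factor $1+7K^{-1/9}$. Appendices A and B give the proof.

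### 5.3 Sketch of Main Result (upper bound)

On the circle, a polynomial can imitate $\bar z$ outside an arc of length $\tau$, at the price of reaching size $e^{O(1/\tau)}$ on the arc. With conjugation available, one pooled feature can encode a histogram of the set. The arc contributes $O(\tau\,\ell(e^{O(1/\tau)}))$ to the risk. This can be made arbitrarily small exactly when $\liminf\ell(t)/\log t=0$. Appendix C gives the details and proves Theorem 2.3.

## 6 Discussion

These results identify what analyticity costs a narrow DeepSets network. Such a network can match the target on almost all inputs. But if its error is below a small constant outside an event of probability $\tau$, part 1 of Theorem 2.2 forces the error to reach $e^{\Omega(1/\tau)}$ as $\tau\to0$. A loss detects the separation precisely when it grows fast enough to register these rare values.

### 6.1 Limitations

The threshold on the loss is exact, but the width bound is sharp in its exponent only when $D$ is a large power of $N$. We have not optimized the exponent $1/10$, and the constants make part 1 an asymptotic statement. We do not know whether the rate $2^{\Omega(\min(N,D))}$ of Theorem 4.3 persists for the logarithmic loss.

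Both upper bounds use that the data lie on the torus, and the threshold may differ for data that fill a complex domain. Theorem 2.3 bounds the number of neurons but not the weights.

## References

[1] S. Aaronson, A. Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. STOC, 2015.

[2] J. Alman, R. Williams. Probabilistic rank and matrix rigidity. STOC, 2017.

[3] T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.

[4] J. T. Barron. A general and adaptive robust loss function. CVPR, 2019.

[5] D. Bhattacharyya. The cost of symmetry: universality and hardness for permutation-invariant neural networks. arXiv:2612.30403.

[6] H. F. Bohnenblust, E. Hille. On the absolute convergence of Dirichlet series. Ann. of Math. 32, 1931.

[7] N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. Found. Comput. Math., 2025.

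[8] D. J. H. Garling. On martingales with values in a complex Banach space. Math. Proc. Cambridge Philos. Soc. 104, 1988.

[9] J. Garnett. *Bounded Analytic Functions*. Springer, 2007.

[10] H. Helson. Hankel forms and sums of random variables. Studia Math. 176, 2006.

[11] H. Helson, D. Lowdenslager. Prediction theory and Fourier series in several variables. Acta Math. 99, 1958.

[12] Y. Hua, T. K. Sarkar. Matrix pencil method for estimating parameters of exponentially damped/undamped sinusoids in noise. IEEE Trans. ASSP 38, 1990.

[13] O. F. Brevig, E. Saksman. Coefficient estimates for $H^p$ spaces with $0<p<1$. arXiv:1905.09547.

[14] T. J. Rivlin. *Chebyshev Polynomials*. Wiley, 1990.

[15] A. Santoro et al. A simple neural network module for relational reasoning. NeurIPS, 2017.

[16] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

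[17] P. L. Ul'yanov. Representation of functions by series and classes $\varphi(L)$. Russian Math. Surveys 27, 1972.

[18] P. Wang, S. Yang, S. Li, Z. Wang, P. Li. Polynomial width is sufficient for set representation with high-dimensional features. arXiv:2307.04001.

[19] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

[20] A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. arXiv:2206.01266.

# Appendices

## A Preliminaries

### A.1 Notation

For a bounded random variable $Y\ge0$, write $\mathbb G(Y)=\exp\mathbb E\log Y$. This geometric mean is multiplicative, and $\mathbb G(Y)\le(\mathbb EY^p)^{1/p}$ for all $p>0$.

If $P$ is an entire vector-valued function and $|\cdot|$ is a seminorm, then $\log|P|$ is subharmonic in each variable. Hence
$$|P(0)|\le\mathbb G(|P|).\tag{5}$$
For $z\in\mathbb T^K$ we write $z_{<b}=(z_1,\dots,z_{b-1})$, and similarly $z_{\le b}$. The bilinear pairing $\sum_ak_aw_a$ is written $k\cdot w$.

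### A.2 Factorization

**Lemma A.1.** *Let $W$ be an entire map from $\mathbb C^K$ to a finite-dimensional complex normed space. Put $u=\log(1+\|W\|)$ and $m=\mathbb Eu$. There are a continuous vector-valued function $\Theta$ on $\mathbb T^K$ with $\|\Theta\|=1-e^{-u}$, and continuous scalar functions $\lambda_b(z_{<b})$, with the following properties. Set*
$$\Theta_b=\mathbb E[\Theta\mid z_{\le b}],\qquad A_b=\mathbb E[\bar z_b\Theta\mid z_{<b}],\qquad\Lambda_b=\big(\mathbb E|\lambda_b|^{4/5}\big)^{5/4}.$$
*Then, for every seminorm $|\cdot|$,*
$$|\partial_bW(0)|\le e^m\,\mathbb G\big(|A_b|+|\lambda_b|\,|\Theta_{b-1}|\big),\tag{6}$$
*and*
$$\Big(\sum_b\Lambda_b^2\Big)^{1/2}\le6m.\tag{7}$$

*Proof.* Let $u_b=\mathbb E[u\mid z_{\le b}]$, so $u_0=m$. Let $c_{bj}(z_{<b})$ be the Fourier coefficients of $u_b$ in the variable $z_b$. Define
$$\Gamma_b=2\sum_{j\ge1}c_{bj}z_b^j,\qquad\lambda_b=2c_{b1},\qquad Q_b=\exp(m+\Gamma_1+\dots+\Gamma_b).$$
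Since $u$ is Lipschitz on the torus, $\sum_jj^2|c_{bj}|^2$ is uniformly bounded. So the series converges uniformly for $z_{<b}\in\mathbb T^{b-1}$ and $|z_b|\le1$. On the torus $\operatorname{Re}\Gamma_b=u_b-u_{b-1}$, and thus $|Q_b|=e^{u_b}$. Put $\Theta=W/Q_K$, which has norm $1-e^{-u}$.

The function $W(z_{\le b},0)/Q_b$ is holomorphic in $z_b$ on the disc and continuous up to its boundary. Its value at $z_b=0$ is $W(z_{<b},0)/Q_{b-1}$. By the mean value property these functions form a martingale, so they equal $\Theta_b$. By Cauchy's formula, the derivative of $\Theta_b$ at $z_b=0$ is $A_b$. Differentiating $W(z_{\le b},0)=Q_{b-1}e^{\Gamma_b}\Theta_b$ at $z_b=0$ gives
$$\partial_bW(z_{<b},0)=Q_{b-1}\,(A_b+\lambda_b\Theta_{b-1}).$$
The left side is entire in $z_{<b}$, and $\mathbb G(|Q_{b-1}|)=e^m$. So (5) implies (6).

For (7), let $\mathbb E_b$ average over $z_b$ alone, and put $\kappa_b=\sqrt{u_{b-1}}-\mathbb E_b\sqrt{u_b}\ge0$. The means of these terms telescope, giving $\sum_b\mathbb E\kappa_b\le\sqrt m$. By Cauchy–Schwarz,
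$$|\lambda_b|^2\le4\big(\mathbb E_b|u_b-u_{b-1}|\big)^2\le4\,\mathbb E_b(\sqrt{u_b}-\sqrt{u_{b-1}})^2\;\mathbb E_b(\sqrt{u_b}+\sqrt{u_{b-1}})^2 .$$
The first expectation on the right equals $2\sqrt{u_{b-1}}\,\kappa_b$, and the second is at most $4u_{b-1}$. Hence $|\lambda_b|^2\le32\,u_{b-1}^{3/2}\kappa_b$. By Hölder's inequality,
$$\Lambda_b^2\le32\big(\mathbb E\,u_{b-1}^{3/5}\kappa_b^{2/5}\big)^{5/2}\le32\,m^{3/2}\,\mathbb E\kappa_b .$$
Summing over $b$ gives $\sum_b\Lambda_b^2\le32m^2$. ∎

## B Lower Bound of Main Result

### B.1 A Coarse Step

**Lemma B.1.** *Let $W:\mathbb C^K\to\mathbb C^J$ be entire, with $m=\mathbb E\log(1+\|W\|_2)$. Then the Frobenius norm of its Jacobian satisfies*
$$\log\big(1+\|\nabla W(0)\|_F\big)\le\Phi(m):=m+\log(1+2\sqrt m+12m).$$

*Proof.* Apply Lemma A.1 with the Euclidean norm. Since $\|\Theta_{b-1}\|_2\le1$, inequality (6) and the quasi-triangle inequality in $L_{4/5}$ give
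$$\|\partial_bW(0)\|_2\le2e^m\Big(\big(\mathbb E\|A_b\|_2^2\big)^{1/2}+\Lambda_b\Big).$$
Martingale differences are orthogonal and $\|\Theta\|_2\le\min(1,u)$, so
$$\sum_b\mathbb E\|A_b\|_2^2\le\sum_b\mathbb E\|\Theta_b-\Theta_{b-1}\|_2^2\le\mathbb E\|\Theta\|_2^2\le m.$$
With (7), this gives $\|\nabla W(0)\|_F\le2e^m(\sqrt m+6m)$, and the claim follows. ∎

### B.2 A Nearly Lossless Step

Put $\theta=K^{-1/4}$ and $\delta=K^{-1/9}$. Define a norm on $\mathbb C^K$ by
$$\|w\|_*=\max_{k\in\mathcal K}|k\cdot w|,\qquad\mathcal K=\{k:\|k\|_2\le1,\ \|k\|_\infty\le\theta\}.$$
Note that $\|w\|_*\le\|w\|_2$. Let $U=\overline{\mathcal F}$ and $Y_b(w)=\sum_aU_{ab}w_a$, so that $\sum_bc_bY_b(w)=(Uc)\cdot w$.

**Lemma B.2.** *Let $W:\mathbb C^K\to\mathbb C^K$ be entire, with $m=\mathbb E\log(1+\|W\|_*)$. Define $W'\in\mathbb C^K$ by $W'_b=Y_b(\partial_bW(0))$. Then*
$$1+\log(1+\|W'\|_*)\le(1+7\delta)(1+m).$$

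*Proof.* Apply Lemma A.1 with the norm $\|\cdot\|_*$. The set $\mathcal K$ is invariant under changing the phase of any coordinate. So there is $v\in\mathcal K$ with nonnegative entries such that $\|W'\|_*=\sum_bv_b|W'_b|$.

*Step 1: removing large values of $\lambda_b$.* Put $\eta_b=\delta^{-5/4}\Lambda_b$. If $\eta_b>0$, then pointwise
$$|Y_b(A_b)|+|\lambda_b|\,|Y_b(\Theta_{b-1})|\le\big(|Y_b(A_b)|+\eta_b|Y_b(\Theta_{b-1})|\big)\max(1,|\lambda_b|/\eta_b).$$
Since $\log\max(1,t)\le t^{4/5}$, the last factor has geometric mean at most $e^\delta$. Apply (6) with the seminorm $|Y_b(\cdot)|$, and use $\mathbb E|Y_b(\Theta_{b-1})|\le\mathbb E|Y_b(\Theta)|$. This gives
$$|W'_b|\le e^{m+\delta}\big(\mathbb E|Y_b(A_b)|+\eta_b\,\mathbb E|Y_b(\Theta)|\big).\tag{8}$$
If $\eta_b=0$, then $\lambda_b=0$ and (8) follows directly from (6).

*Step 2: the first term of (8).* Choose measurable unimodular $\varepsilon_b(z_{<b})$ with $\varepsilon_bY_b(A_b)=|Y_b(A_b)|$, and put $\zeta_b=\varepsilon_b\bar z_b$. Each $\zeta_b$ is uniform given $z_{<b}$, so the $\zeta_b$ are independent and uniform on $\mathbb T$. With $k=U(v\circ\zeta)$, the definition of $A_b$ gives
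$$\sum_bv_b\,\mathbb E|Y_b(A_b)|=\mathbb E\sum_bv_b\zeta_bY_b(\Theta)=\mathbb E[k\cdot\Theta].$$
We have $\|k\|_2\le1$ and $\|\Theta\|_*\le1$. Therefore
$$|k\cdot\Theta|\le\|\Theta\|_*\max(1,\|k\|_\infty/\theta)\le\|\Theta\|_*+\theta^{-6}\sum_a|k_a|^6 .$$
Expanding the sixth moment gives $\mathbb E|k_a|^6\le3!\,(\sum_b|U_{ab}v_b|^2)^3\le6K^{-3}$. Jensen's inequality gives $\mathbb E\|\Theta\|_*\le1-e^{-m}$. Since $\theta^{-6}\cdot6K^{-2}=6K^{-1/2}\le6\delta$, we obtain
$$\sum_bv_b\,\mathbb E|Y_b(A_b)|\le1-e^{-m}+6\delta.\tag{9}$$

*Step 3: the second term of (8).* If $\|c\|_2\le1$, then
$$\|U(v\circ c)\|_2\le\theta,\qquad\|U(v\circ c)\|_\infty\le K^{-1/2}\|v\circ c\|_1\le\theta^2 .$$
So $U(v\circ c)\in\theta\mathcal K$. Maximizing over $c$ shows that $\sum_bv_b^2|Y_b(w)|^2\le\theta^2\|w\|_*^2$ for every $w$. By Cauchy–Schwarz and (7),
$$\sum_bv_b\eta_b\,\mathbb E|Y_b(\Theta)|\le\theta\,\delta^{-5/4}\cdot6m=6\delta m.\tag{10}$$

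Combining (8), (9) and (10),
$$1+\|W'\|_*\le1+e^{m+\delta}\big(1-e^{-m}+6\delta(1+m)\big)\le e^{m+\delta}\big(1+6\delta(1+m)\big).$$
Taking logarithms gives $\log(1+\|W'\|_*)\le m+7\delta(1+m)$. ∎

### B.3 Proof of Theorem 5.1

*Proof of (3).* Define $\mathbb C^K$-valued entire functions $W^j$ of the blocks $z^{(j+1)},\dots,z^{(s)}$ by
$$W^1_b=\frac{\partial F}{\partial z^{(1)}_b}\bigg|_{z^{(1)}=0},\qquad W^{j+1}_b=\sum_aU_{ab}\,\frac{\partial W^j_a}{\partial z^{(j+1)}_b}\bigg|_{z^{(j+1)}=0}.$$
The vector $W^s$ is constant. By the definition of $h$, we have $\langle\widehat F,\widehat h\rangle=K^{-1/2}\mathbf 1\cdot W^s$. As $K^{-1/2}\mathbf 1\in\mathcal K$, it follows that $|\langle\widehat F,\widehat h\rangle|\le\|W^s\|_*$.

Let $m_j=\mathbb E\log(1+\|W^j\|_*)$. Apply Lemma B.1 in the first block with the other blocks fixed, and then average over them. Since $\Phi$ is concave and $m\le1$,
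$$m_1\le\Phi(m)\le13m+2\sqrt m\le15\sqrt m.$$
In the same way, Lemma B.2 applied in block $j+1$ gives $1+m_{j+1}\le(1+7\delta)(1+m_j)$. Hence $1+m_s\le e^{7s\delta}(1+15\sqrt m)$.

*Proof of (4).* Put $T^0=F$, and let $T^{j+1}$ be the full Jacobian of $T^j$ in block $j+1$, evaluated at $z^{(j+1)}=0$. Then $T^s=\widehat F$. Let $t_j=\mathbb E\log(1+\|T^j\|_2)$. Lemma B.1 and concavity give
$$t_{j+1}\le\Phi(t_j)\le t_j+\log\big(13(1+t_j)\big).$$
We claim that $t_j\le1+2j\log(10s)$ for $j\le s$. This holds for $j=0$. If it holds for $j$, then $\log(10s)\le2.31s$ gives $13(1+t_j)\le13(2+4.62s^2)\le(10s)^2$, so it holds for $j+1$. The case $j=s$ is (4). ∎

### B.4 Proof of Lower Bound

We prove part 1 of Theorem 2.2. Use the construction of Section 4.1 with the stated $s$ and with $K=\lfloor D/s\rfloor\ge D^{9/10}$. Then $s\le K^{1/9}/100$ and $L\le D^{s/3}\le K^{s/2}$.

Suppose that some $f\in\mathrm{Sym}_L$ has $\mathbb E_\mu\log(1+|f-g|)\le10^{-6}$. Lemma 4.2 gives a function $F$ that satisfies (2) and has $m\le3\cdot10^{-6}$. By (3),
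$$\log(1+|\langle\widehat F,\widehat h\rangle|)\le1.026\,e^{0.07}-1<0.101,$$
so $|\langle\widehat F,\widehat h\rangle|<1/8$. By (4),
$$(1+\|\widehat F\|_2)\sqrt{3L/K^s}\le e\sqrt3\,\big(100s^2K^{-1/4}\big)^s\le e\sqrt3/100<1/8.$$
These two bounds contradict (2). Hence $\mathbb E_\mu\log(1+|f-g|)>10^{-6}$ for every $f\in\mathrm{Sym}_L$.

Now let $\ell$ be any loss with $\liminf\ell(t)/\log t>0$, and put $t_*=10^{-6}/2$. The constant $C_\ell=\sup_{t\ge t_*}\log(1+t)/\ell(t)$ is finite, and $\log(1+t)\le t_*+C_\ell\,\ell(t)$ for all $t\ge0$. Taking expectations gives $\mathcal R_\ell(f)\ge t_*/C_\ell$. ∎

## C Upper Bounds

### C.1 Approximate Conjugation

We measure arcs so that $\mathbb T$ has length one. The next lemma is a standard use of Chebyshev polynomials [14].

**Lemma C.1.** *Let $I$ be an arc of length $\tau\le1/2$, and let $\eta\in(0,1)$. There is a polynomial $J$ of degree $O(\tau^{-2}\log(2/\eta))$ such that*
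$$|J(z)-\bar z|\le\eta\ \text{ on }\mathbb T\setminus I,\qquad|J|\le16\,(2/\eta)^{2/\tau}\ \text{ on }\mathbb T.$$

*Proof.* After a rotation, $I=\{e^{i\varphi}:|\varphi|<\pi\tau\}$. Let $c=\cos(\pi\tau/2)\le e^{-\tau^2}$, and let $k$ be the least even integer with $k\ge\tau^{-2}\log(2/\eta)$. With $T_k$ the Chebyshev polynomial, put
$$E(z)=2c^kz^{k/2}\,T_k\big(\cos(\varphi/2)/c\big),\qquad z=e^{i\varphi}.$$
The polynomial $T_k$ is even with leading coefficient $2^{k-1}$, and $\cos^2(\varphi/2)=(1+z)^2/(4z)$. So $E$ is a polynomial of degree $k$ with $E(0)=1$.

Outside $I$ we have $|E|\le2c^k\le\eta$. On $I$, the bound $T_k(x)\le(x+\sqrt{x^2-1})^k$ for $x\ge1$ gives
$$|E|\le2\big(1+\sin(\pi\tau/2)\big)^k\le2e^{2k\tau}\le2e^2(2/\eta)^{2/\tau}.$$
Take $J(z)=(1-E(z))/z$. ∎

We also use the following observation. Given $j$ random points of $\mathbb T$ with any joint law, some arc of length $\tau$ contains one of them with probability at most $j\tau$. This follows by averaging over rotations of the arc.

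### C.2 Width One

We prove part 2 of Theorem 2.2. Let $\mu$ be any distribution on the torus and $g$ any continuous symmetric function. Put $G=\|g\|_\infty$ and fix $\epsilon\in(0,1)$.

*Encoding the set.* We use a digit encoding, as in the countable case of [19]. Partition $\mathbb T^D$ into finitely many Borel cells, so small that $g$ changes by at most $\epsilon$ when every column moves within its cell. Let $\psi_0=(N+1)^j$ on the $j$th cell. The base-$(N+1)$ digits of $\sum_n\psi_0(x_n)$ count the elements in each cell. So there is a continuous $\rho_0:\mathbb R\to\mathbb C$ with $|\rho_0|\le G$ and
$$\Big|\rho_0\Big(\sum_n\psi_0(x_n)\Big)-g(X)\Big|\le\epsilon\qquad\text{for all }X.$$

*Passing to polynomials in $x$ and $\bar x$.* Apply Lusin's theorem to the sum of the column marginals of $\mu$. It gives a continuous real function $\tilde\psi$ that agrees with $\psi_0$ at all columns of $X$, outside an event $\mathcal B$ of probability at most $\epsilon/\ell(2G+2)$.

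Approximate $\rho_0$ by a polynomial $\rho$ on the range of $\sum_n\tilde\psi(x_n)$. Then approximate $\tilde\psi$ by a polynomial $P(x,\bar x)$. By the Stone–Weierstrass theorem we can arrange that
$$f_0(X)=\rho\Big(\sum_nP(x_n,\bar x_n)\Big)$$
is uniformly within $\epsilon$ of $\rho_0(\sum_n\tilde\psi(x_n))$. Fix $\eta\in(0,1)$ such that perturbing each conjugated entry by at most $\eta$ changes $f_0$ by at most $\epsilon$.

*Removing the conjugates.* For $\tau\le1/2$, choose an arc $I$ of length $\tau$ that contains an entry of $X$ with probability at most $ND\tau$. Take $J$ from Lemma C.1, applied entrywise, and set
$$f_\tau(X)=\rho\Big(\sum_nP\big(x_n,J(x_n)\big)\Big)\in\mathrm{Sym}_1 .$$
If no entry lies in $I$, then $|f_\tau-g|$ is at most $3\epsilon$ outside $\mathcal B$ and at most $2G+2$ on $\mathcal B$. The objects $\rho,P,\eta$ do not depend on $\tau$. So on the whole torus $|f_\tau-g|\le e^{C/\tau}$, with $C>0$ independent of $\tau$. Writing $t=e^{C/\tau}$, we get
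$$\mathcal R_\ell(f_\tau)\le\ell(3\epsilon)+\epsilon+NDC\,\frac{\ell(t)}{\log t}.$$
Let $t\to\infty$ along a sequence on which $\ell(t)/\log t\to0$, and then let $\epsilon\to0$. ∎

### C.3 Polynomial Size

We prove Theorem 2.3. Let $t_n=x_{1n}$, $\nu=\sigma^{N^2}N^{-2N}$ and $\eta=\nu/(6N)$. Choose an arc $I$ of length $\epsilon/N$ that contains some $t_n$ with probability at most $\epsilon$. Take $J$ from Lemma C.1; its degree is polynomial in the parameters.

Define $N\times N$ matrices $V_{in}=t_n^i$ and $\tilde V_{in}=J(t_n)^i$ for $0\le i<N$. Put
$$H_0=V\tilde V^T,\qquad H_d=V\,\mathrm{diag}(x_{d1},\dots,x_{dN})\,\tilde V^T\quad(1\le d\le D).$$
Each entry of these matrices is a sum over $n$ of a polynomial in $x_n$. These entries are our $(D+1)N^2$ pooled features.

With probability at least $1-2\epsilon$, the $t_n$ are $\sigma$-separated and avoid $I$. We work on this event and use operator norms.

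*An exact formula for $g$.* The positive matrix $VV^*/N^2$ has norm at most $1$. By the Vandermonde formula its determinant is at least $\nu$, so its spectrum lies in $[\nu,1]$. Every entry of $\tilde V-\overline V$ has modulus at most $3N\eta$, which gives $\|H_0-VV^*\|/N^2\le3N\eta=\nu/2$. Therefore $R=\mathrm{Id}-H_0/N^2$ has norm at most $1-\nu/2$.

In particular $H_0$ is invertible, and
$$M_d:=H_dH_0^{-1}=V\,\mathrm{diag}(x_{d1},\dots,x_{dN})\,V^{-1},\qquad\|M_d\|\le\nu^{-1/2}.$$
The matrices $M_d\otimes\mathrm{Id}$ and $\mathrm{Id}\otimes M_d$ are simultaneously diagonalized by $V\otimes V$. Hence
$$g(X)=\operatorname{tr}\chi\big((M_d\otimes\mathrm{Id})_d,\,(\mathrm{Id}\otimes M_d)_d\big).$$

*Removing the inverse.* The network $\rho$ first computes, by repeated squaring,
$$\tilde M_d=N^{-2}H_d\prod_{i=0}^{j-1}\big(\mathrm{Id}+R^{2^i}\big)=M_d\big(\mathrm{Id}-R^{2^j}\big).$$
Then it runs the $S$ operations defining $\chi$ with $\tilde M_d$ in place of $M_d$, and takes the trace. This uses $\mathrm{poly}(N,D,S,j)$ neurons.

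We have $\|\tilde M_d-M_d\|\le\nu^{-1/2}\exp(-\nu2^{j-1})$. In both the exact and the approximate computation, all inputs and constants have norm at most $B=2^{S+1}\nu^{-1/2}$. If the values so far have norm at most $B'\ge2$, one more operation gives norm at most $B'^2$ and multiplies the largest error by at most $B'^2$. Thus
$$|f-g|\le N^2\,B^{2^{S+1}}\,\nu^{-1/2}\exp(-\nu2^{j-1}).$$
This is at most $\epsilon$ for some $j=O(S+\log(1/\nu)+\log(N/\epsilon))$, which is polynomial in the stated parameters. ∎
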